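# Lever-arm tolerance and the best decay rate of linear control for long parallel–serial hydraulic manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual decomposition control (VDC) stabilises a parallel–serial hydraulic manipulator with any number of segments when the model is exact. This paper determines how much of that scalability survives when the cylinder lever arms and the inertias are known only to a relative tolerance $\varepsilon$. The setting is a horizontal chain of $n$ identical revolute segments, linearised about a straight rest posture, under arbitrary linear time-invariant feedback from piston positions and forces. After an impulsive disturbance, piston velocities and accelerations must stay below $\gamma e^{-\lambda t}$ times the initial velocity.

For fixed $\varepsilon$, and fixed $\gamma$ between a large constant and $1/\varepsilon$, the best rate as $n\to\infty$ is
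$$\lambda=n^{-\Theta(\alpha)},\qquad \alpha=\frac{\log\big(2\log(1/\varepsilon)/\log\gamma\big)}{\log(1/\varepsilon)} .$$
No such controller has a rate independent of $n$, but the optimal exponent tends to zero with the tolerance. An explicit controller attains this exponent up to a constant factor, whereas VDC with fixed gains has rate $O(\varepsilon^{-2}n^{-4})$. If $\gamma$ and $\lambda$ must instead be independent of $n$, every such controller needs $\varepsilon=O(n^{-4})$. VDC with inertia-proportional gains reaches that order.

## 1 Introduction

Heavy-duty booms repeat one mechanism: a passive revolute joint bridged by a hydraulic cylinder. VDC [2] suits such machines because its control law and its stability proof are both assembled segment by segment.

Petrović and Mattila [1] derived a closed-form cylinder force for this mechanism, including the actuator masses. They built a VDC law on it and proved stability for any number $n$ of segments. Their analysis treats the dimensions of each closed chain as known. These dimensions fix the lever arm, which converts both piston force to joint moment and joint velocity to piston velocity. This paper asks how accurately the lever arms must be known, and how much another controller could gain when they are not.

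Later work has supplied forward dynamics for the same mechanism [3], adaptive modular control [5], and robust modular control of closed chains under bounded lumped uncertainty [6]. For open chains with an exact model, exponential convergence holds under gain conditions that do not change with $n$ [4]. These control results give sufficient conditions for particular designs.

The difficulty with long chains is that the condition number of the mass matrix can grow like $n^4$ [7]. Inverse-based controllers for ill-conditioned plants are known to be sensitive to actuator errors [8]. Freudenberg [9] gave frequency-by-frequency conditions for robustness of such plants, and controllers acting along singular directions are studied in [10]. Size-dependent limits are also known for platoons and consensus networks, where they come from restricting the controller to local information [11, 12]. To the author's knowledge, the best robust decay rate of a long manipulator has not been determined in this literature.

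*This paper finds the order of the optimal decay exponent over all linear time-invariant controllers, for a straight horizontal chain of identical segments near rest.* With the overshoot bounded by $\gamma$ as in the abstract, the results are as follows.

**1)** For $2\le\gamma\le1/\varepsilon$, every controller has rate $O(n^{-c\alpha})$ (Theorem 1). Keeping both rate and overshoot independent of $n$ requires $\varepsilon=O(n^{-4})$ (Theorem 2). The controller may be centralised and of infinite order. No sampling, delay or valve limit is imposed, and only constant lever-arm errors are used.

**2)** When $\gamma$ also exceeds an absolute constant, an explicit finite-dimensional controller achieves a rate of order $n^{-C\alpha}$ (Theorem 3). Thus any prescribed negative power of $n$ is beaten at a small enough tolerance that is independent of $n$.

**3)** The law of [1] with inertia-proportional gains has the optimal tolerance order $n^{-4}$. At a fixed tolerance and with any fixed gains, its rate is only $O(n^{-4})$ (Theorem 4).

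The admissible errors move every eigenvalue of the mass matrix by only a factor $1+O(\varepsilon)$. The obstruction is therefore not a gain-margin limit in the sense of [15]. It comes from small changes of the eigenvectors, and the proof accumulates their effect over many spatial scales.

Section 2 collects mathematical tools, and Section 3 gives the model. Section 4 states the limits, Section 5 constructs the controller, and Section 6 analyses the VDC law. Sections 7 and 8 contain the discussion and conclusions. The proofs are in the appendices.

## 2 Mathematical foundations

Norms are Euclidean or induced by the Euclidean norm. The least singular value is $\sigma_{\min}$, and a hat denotes the Laplace transform. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the design of one segment.

### 2.1 Differences and cubic polynomials

A *window* is a set $\mathcal I$ of $\ell\ge\ell_*$ consecutive indices, where $\ell_*$ is a sufficiently large fixed integer. Write $(\nabla g)_j=g_{j+1}-g_j$. The norm $\|\nabla^kg\|_{\mathcal I}$ includes only those differences whose entries all lie in $\mathcal I$.

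Let $\mathcal P$ be the four-dimensional space of complex polynomials of degree at most three. Let $P_{\mathcal I}g\in\mathcal P$ interpolate $g$ at the first four points of $\mathcal I$. Partial summation on $\ell$ points has norm at most $\ell$, so
$$\|\nabla^k(g-P_{\mathcal I}g)\|_{\mathcal I}\le \ell^{4-k}\|\nabla^4g\|_{\mathcal I},\qquad 0\le k\le4. \tag{1}$$
Rescaling $\mathcal I$ to $[0,1]$ and using the equivalence of norms on $\mathcal P$ gives
$$\|\nabla^kP\|_{\mathcal I}\le C\ell^{-k}\|P\|_{\mathcal I},\qquad \|P\|_{\mathcal I}\le C\|P\|_{\mathcal J}, \tag{2}$$
for $P\in\mathcal P$ and any interval $\mathcal J\subset\mathcal I$ with at least $\ell/6$ points.

Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $[1/4,3/4]$ and equal to one on $[2/5,3/5]$. Put $\psi_{\mathcal I}(j)=\psi((j-\min\mathcal I)/\ell)$, and identify this sequence with a diagonal matrix. It satisfies $|\nabla^k\psi_{\mathcal I}|\le C\ell^{-k}$ for $k\le4$. With $d_{\mathcal I}(g)=\min_{Q\in\mathcal P}\|g-Q\|_{\mathcal I}$,
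$$d_{\mathcal I}(\psi_{\mathcal I}P)\ge c\|P\|_{\mathcal I}. \tag{3}$$
To see this, apply Eq. (2) to $Q$ where $\psi_{\mathcal I}=0$ and to $P-Q$ where $\psi_{\mathcal I}=1$.

### 2.2 Propagation of smallness

For $\lambda>0$, define the sector
$$\Omega=\{s:\ |\arg(s+\lambda/2)|<\pi/4\}.$$
The following lemma is a Poisson-integral estimate of the kind used for feedback limitations by Boyd and Desoer [14].

**Lemma 1.** *Let $Y:\Omega\to\mathbb C^{n\times4}$ and $a:\Omega\to\mathbb C^4$ be analytic, with $n\ge4$, $\|Y\|\le1$ and $\|Ya\|\le1$. Let $s\ge0$, $\rho>1$ and $s'+\lambda/2=\rho(s+\lambda/2)$. Then*
$$\sigma_{\min}(Y(s'))\le\|a(s)\|^{-1/(4\rho^2)} .$$

## 3 Kinematics and dynamics of a chain with uncertain lever arms

### 3.1 Kinematic relations

**Assumption 1.** The nominal manipulator has $n\ge n_0$ identical revolute segments of the type in [1], where $n_0$ is a sufficiently large constant. The joint axes are vertical. At the rest posture, the main joints are equally spaced on a line and no closed chain is singular. Links have positive mass and rotary inertia. Cylinders and pistons may have mass.

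All equations below are linearised at this posture. Take the joint spacing as the unit of length. Let $y_j$ be the transverse velocity of the far end of link $j$, with $y_0=y_{-1}=0$. The joint velocities are
$$\dot q_j=y_j-2y_{j-1}+y_{j-2}.$$
Write this as $\dot q=\Delta y$ and put $J=\Delta^{-1}$. Then $J$ is lower triangular with $J_{ij}=i-j+1$ for $i\ge j$. Also $\|\Delta\|\le4$ and $\|J\|\le n^2$.

In the notation of [1], the lever arm of segment $j$ is
$$\frac{\dot x_j}{\dot q_j}=-\frac{L_jL_{j1}\sin q_j}{x_j+x_{j0}} .$$
From now on, $x$ is the vector of piston displacements from rest, scaled so that the nominal lever arm is one. If the true lever arms are $1/d_j$, then $\dot q=D\dot x$ with $D=\operatorname{diag}(d_j)$.

### 3.2 Dynamics relations

The kinetic energy of segment $j$, including its actuator, is a fixed quadratic form in $(y_{j-2},y_{j-1},y_j)$. The link alone contributes at least $c(y_{j-1}^2+y_j^2)$. Hence the nominal mass matrix is
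$$M=J^TWJ,\qquad cI\preceq W\preceq CI,\qquad cI\preceq M\preceq Cn^4I. \tag{4}$$
The matrix $W$ is symmetric and pentadiagonal. Its entry $W_{ij}$ depends only on $i-j$ unless both $i,j\ge n-1$.

Let $\mathcal I_0$ be the window of indices in $[n/3,2n/3]$. On this window, $M$ acts like a fourfold summation.

**Lemma 2.** *Let $\mathcal I\subset\mathcal I_0$ be a window of length $\ell$. For $u\in\mathbb C^n$, $P\in\mathcal P$ and $r=Mu-P_{\mathcal I}Mu$:*

*(a) $\|\nabla^4Mu\|_{\mathcal I}\le C\|u\|$ and $\|r\|_{\mathcal I}\le C\ell^4\|u\|$;*

*(b) $\|M^{-1}\psi_{\mathcal I}r\|\le C\|u\|$;*

*(c) $\ell^4\|M^{-1}\psi_{\mathcal I}P\|\le C\|P\|_{\mathcal I}$.*

**Definition 1.** For $0<\varepsilon\le1/2$, a mass matrix is *admissible* if it has the form
$$\widetilde M=DM'D,\qquad |\log d_j|\le\varepsilon,\qquad (1-\varepsilon)M\preceq M'\preceq(1+\varepsilon)M .$$

Lever arms and joint-space inertia are thus treated as independent uncertain parameters. The impossibility proofs use only the matrices $M_D=DMD$, in which the joint-space inertia is exact.

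With viscous friction $b\ge0$, the model of [1] becomes
$$\widetilde M\ddot x=f_c,\qquad f_p=f_c+b\dot x,\qquad \dot f_p=\beta(u_f-h\dot x). \tag{5}$$
Here $f_p$ is the pressure force, $\beta$ is the bulk modulus, and $h>0$ is fixed by the chamber geometry. The input $u_f$ is the voltage-related term of [1], from which the valve voltage is recovered algebraically.

### 3.3 Linear controllers and the regulation requirement

The last two relations in Eq. (5) do not contain $\widetilde M$. Any well-posed linear time-invariant law that forms $u_f$ from $x$, $f_p$ and their derivatives therefore gives
$$\hat f_c=-K(s)\hat x,$$
with $K$ independent of $\widetilde M$. A *linear controller* will mean any matrix function $K$ defined for all large real $s$.

Let an impulse at $t=0$ give the resting pistons the velocity $v$, and write $\dot x(t)=V(t)v$. For large real $s$,
$$(s^2\widetilde M+K(s))\hat V(s)=s\widetilde M. \tag{6}$$

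**Definition 2.** Fix a unit of time, $\gamma\ge1$ and $\lambda>0$. A linear controller *achieves $(\gamma,\lambda)$ at tolerance $\varepsilon$* if the following holds for every admissible $\widetilde M$. Equation (6) has a locally absolutely continuous solution with $V(0)=I$, the pistons return to $x=0$, and
$$\|V(t)\|\le\gamma e^{-\lambda t},\qquad \|\dot V(t)\|\le\gamma e^{-\lambda t}. \tag{7}$$
The supremum of the achievable rates is denoted by $\lambda^*(n,\varepsilon,\gamma)$.

The acceleration bound fixes the time scale. Without it, any response could be made faster by rescaling time in the controller.

For $2\le\gamma\le1/\varepsilon$, put
$$\kappa=\frac{\log(1/\varepsilon)}{\log\gamma}\ge1,\qquad \alpha=\frac{\log(2\kappa)}{\log(1/\varepsilon)} .$$

## 4 Limits valid for every linear controller

**Theorem 1.** *Under Assumption 1, for $2\le\gamma\le1/\varepsilon$,*
$$\lambda^*(n,\varepsilon,\gamma)\le C\gamma\sqrt\kappa\;n^{-c\alpha}.$$

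If $\gamma>1/\varepsilon$, the theorem applies at the smaller tolerance $1/\gamma$ and gives $\lambda^*\le C\gamma n^{-c/\log\gamma}$. The rate is therefore polynomially small in $n$ for every fixed tolerance and overshoot.

**Theorem 2.** *Under Assumption 1, if a linear controller achieves $(\gamma,\lambda)$ at tolerance $\varepsilon$, then $\varepsilon\le C_{\gamma,\lambda}\,n^{-4}$. The constant depends only on $\gamma$, $\lambda$ and the segment.*

Both proofs compare two manipulators driven by the same controller. For the plant $M_D$, put $S_D(s)=s\hat V(s)$ and $T_D=I-S_D$, so that $-T_D$ is the transform of $\dot V$. By Eq. (7), these functions are analytic for $\operatorname{Re}s>-\lambda$. Since $|s|\le\sqrt2(\operatorname{Re}s+\lambda)$ on $\Omega$, they satisfy
$$S_D(0)=0,\qquad \|S_D\|,\|T_D\|\le3\gamma\ \text{ on }\Omega,\qquad \|T_D(s)\|\le\frac{\gamma}{s+\lambda}\ \text{ for }s\ge0. \tag{8}$$

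**Lemma 3.** *Let a linear controller achieve $(\gamma,\lambda)$ at tolerance $\varepsilon$. Let $D$ and $D'$ be admissible, with $D=D'(I+E)$ and $\|E\|\le1$. Then, on $\Omega$,*
$$\|S_{D'}D'^{-1}M^{-1}E\,MDT_D\|\le C\gamma^2. \tag{9}$$

Up to sign, $MDT_Dv$ is the transformed joint moment applied to the first manipulator. Where this moment is large, Eq. (9) forces $S_{D'}$ to be small on some motion of shorter wavelength. By Lemma 1, it is still small at a higher value of $s$. There, the second manipulator must apply a large moment in turn, and the argument repeats with a third. Each repetition loses a fixed factor in wavelength and gains a fixed factor in $s+\lambda/2$. The acceleration bound limits the final value of $s$, which forces $\lambda$ to be small.

The lemmas are proved in Appendix A and the theorems in Appendix B.

## 5 Forming the control action

The controller gives each eigenvector of $M$ its own bandwidth, proportional to a small negative power of its eigenvalue. It is an SVD controller in the sense of [10]. Spreading bandwidths has also been used, for another purpose, in platoon control [13].

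For integers $m\ge2$ and $N\ge1$, put $p=mN$ and
$$\Pi(z)=\prod_{j=1}^N\Big(1+\frac z{j^2}\Big),\qquad \Lambda(z)=\big(\Pi(z)\Pi(1/z)\big)^m=\Lambda_-(z)+\Lambda_+(z).$$
Here $\Lambda_-$ collects the negative powers of $z$ and $\Lambda_+$ the others. Let $A=(254N^2)^p$, and let $\mu_0\le\mu_1$ be the extreme eigenvalues of $M$. On the eigenspace with eigenvalue $\mu$, set
$$K(s)=\mu s^2\,\frac{\Lambda_-(s/\omega_\mu)}{\Lambda_+(s/\omega_\mu)},\qquad \omega_\mu=\Big(\frac{\mu_0}{2A\mu}\Big)^{1/p}. \tag{10}$$
This $K$ is strictly proper and has a realisation of order $2(p-1)n$. It is applied through the force loop of [1]:
$$\hat f_{pr}=(bs-K)\hat x,\qquad u_f=\dot f_{pr}/\beta+h\dot x+k_f(f_{pr}-f_p).$$
The force error then decays autonomously at rate $\beta k_f$ and is not excited by the impulse.

**Theorem 3.** *There are absolute constants $\gamma_0,c,C$ with the following property. Let $M$ be any positive-definite matrix, and let $\gamma_0\le\gamma\le1/\varepsilon$. For suitable $m$ and $N$, depending only on $\varepsilon$ and $\gamma$, the controller (10) internally stabilises every admissible plant. It achieves $(\gamma,\lambda)$ at tolerance $\varepsilon$ with*
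$$\lambda\ge c\,\kappa^{-4}(\mu_1/\mu_0)^{-C\alpha}.$$

The proof is in Appendix C. Combining the theorem with Eq. (4) and Theorem 1 gives the main result.

**Corollary 1.** *Under Assumption 1, for $\gamma_0\le\gamma\le1/\varepsilon$,*
$$c\,\kappa^{-4}n^{-C\alpha}\le\lambda^*(n,\varepsilon,\gamma)\le C\gamma\sqrt\kappa\;n^{-c\alpha}.$$

## 6 Analysis of the VDC law

Consider the law of [1] with piston position feedback. Its gains $\lambda_x,k_x,k_f>0$ and $\mathbf K_{\mathbf A}\succ0$ are taken to be the same in every segment and independent of $n$. Constants in this section may depend on them.

Let $J_{\mathbf A}$ be the nominal Jacobian of body $\mathbf A$, so that $M=\sum J_{\mathbf A}^T\mathbf M_{\mathbf A}J_{\mathbf A}$. Put $K_v=\sum J_{\mathbf A}^T\mathbf K_{\mathbf A}J_{\mathbf A}$. The argument leading to Eq. (4) gives $cM\preceq K_v\preceq CM$.

The required velocity is $\dot x_r=-\lambda_xx$. By virtual work, the force recursion of [1] returns
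$$f_{pr}=M\ddot x_r+K_v(\dot x_r-\dot x)+b\dot x_r .$$
With $w=\dot x+\lambda_xx$ and $\tilde f=f_{pr}-f_p$, the closed loop is
$$\widetilde M\ddot x=-\lambda_xM\dot x-(K_v+bI)w-\tilde f,\qquad \dot{\tilde f}=\beta k_xw-\beta k_f\tilde f. \tag{11}$$
The corresponding linear controller is
$$K(s)=\lambda_xsM+(s+\lambda_x)\Big(K_v+bI+\frac{\beta k_x}{s+\beta k_f}I\Big). \tag{12}$$

**Theorem 4.** *Let Assumption 1 hold.*

*(a) Suppose that $\mathbf K_{\mathbf A}=k\mathbf M_{\mathbf A}$ with $k>0$. Then there are $\gamma,\lambda,c>0$, independent of $n$, such that the VDC law achieves $(\gamma,\lambda)$ at tolerance $cn^{-4}$.*

*(b) For any fixed gains and $C/n\le\varepsilon\le1/2$, every rate achieved by the VDC law satisfies $\lambda\le C\varepsilon^{-2}n^{-4}$, whatever the value of $\gamma$.*

The proof is in Appendix D.

## 7 Discussion

For a fixed overshoot bound and small $\varepsilon$, the optimal exponent has order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. For $\gamma=1/\varepsilon$, it has order $1/\log(1/\varepsilon)$. Theorem 3 holds for every mass matrix. The straight chain is therefore, up to the constant in the exponent, as hard as any plant of this form with the same condition number.

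The underlying sensitivity is visible at moderate size. Take $n=10$, $W=I$, $d_3=1.05$ and all other $d_j=1$. Then $M_{33}=204$ and $(M^{-1})_{33}=6$. Eight eigenvalues of $M^{-1}M_D$ equal one. The other two have product $1.05^2$ and sum $2.1+0.05^2\cdot1224=5.16$, so they are about $4.94$ and $0.22$. One error of about 5% thus makes the model inertia wrong by a factor of almost five along one motion.

Theorems 1 and 2 extend to joint encoders under one further condition. Let $\hat f_c=-K_1\hat x-K_2\hat q$. Up to sign, the transfer matrix from encoder error to piston position is
$$\Xi_D=(s^2M_D+K_1+K_2D)^{-1}K_2 .$$
Suppose that it is analytic and bounded by $\gamma$ for $\operatorname{Re}s>-\lambda$, for every admissible $D$. The right side of Eq. (14) below then gains the term $-\Xi_{D'}(D'-D)S_D$. Lemma 3 remains valid, and the rest of the proofs is unchanged.

The results have several restrictions:

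- The exponent is determined only up to a constant factor, and the bounds are not claimed to match for $\gamma>1/\varepsilon$.
- The constants are not optimised, so the theorems do not give useful numerical tolerances for short booms.
- The analysis is local and measures performance in piston coordinates.
- The controller (10) is centralised and assumes ideal valves.
- Nonlinear and time-varying controllers are not covered. These include controllers that first identify the lever arms.

## 8 Conclusions

For a long straight chain near rest, the law of [1] with inertia-proportional gains has the best possible order of tolerance, $n^{-4}$, among linear controllers whose rate and overshoot do not depend on $n$. At a small fixed tolerance and with $\gamma_0\le\gamma\le1/\varepsilon$, its rate $O(n^{-4})$ can be improved to $n^{-\Theta(\alpha)}$ by slowing the high-inertia modes slightly. No linear controller with the same overshoot bound improves that exponent by more than a constant factor.

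## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Choose a $4\times n$ matrix $Q$ with orthonormal rows such that $|\det QY(s')|$ is the product of the singular values of $Y(s')$. Put $F=\det QY$. Then $|F|\le1$. The identity $Fa=\operatorname{adj}(QY)\,QYa$ gives $|F|\,\|a\|\le1$. There is nothing to prove if $F(s')=0$ or $a(s)=0$.

Map $\Omega$ onto the unit disc by
$$\zeta\mapsto\frac{(\zeta+\lambda/2)^2-(s+\lambda/2)^2}{(\zeta+\lambda/2)^2+(s+\lambda/2)^2}.$$
This sends $s$ to $0$ and $s'$ to $t=(\rho^2-1)/(\rho^2+1)$. Let $\langle\cdot\rangle_r$ be the mean over the circle of radius $r\in(t,1)$. Both $\log|F|\le0$ and $\log\|a\|$ are subharmonic, and the Poisson kernel at $t$ is at least $(r-t)/(r+t)$. Hence
$$\log|F(s')|\le\frac{r-t}{r+t}\langle\log|F|\rangle_r\le-\frac{r-t}{r+t}\langle\log\|a\|\rangle_r\le-\frac{r-t}{r+t}\log\|a(s)\| .$$
Let $r\to1$, and use $(1-t)/(1+t)=\rho^{-2}$ and $\sigma_{\min}(Y(s'))^4\le|F(s')|$. ∎

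**Proof of Lemma 2.** Both $\Delta$ and $W$ are banded and are Toeplitz away from the corners. Their commutator $H=\Delta W-W\Delta$ therefore has bounded norm and vanishes outside two corner blocks of bounded size. Since $\Delta^TM=WJ$,
$$\Delta\Delta^TMu=Wu+HJu. \tag{13}$$
Away from the ends of the chain, $\Delta\Delta^T$ is a shift of $\nabla^4$ and $HJu$ vanishes. This proves the first bound in (a). The second follows from Eq. (1).

Next, let $\phi$ be supported in $\mathcal I_0$ and put $u'=M^{-1}\phi$. Then $Ju'=W^{-1}\Delta^T\phi$. The Neumann series $W^{-1}=C^{-1}\sum_k(I-W/C)^k$ converges geometrically, and its $k$-th term has bandwidth $2k$. Thus $|(W^{-1})_{ij}|\le Ce^{-c|i-j|}$, and
$$\|HJu'\|\le Ce^{-cn}\|\Delta^T\phi\|\le Ce^{-cn}n^2\|\Delta\Delta^T\phi\| .$$
Equation (13), applied to $u'$, now gives
$$\|M^{-1}\phi\|\le C\|\nabla^4\phi\| .$$
For any sequence $g$, the discrete Leibniz rule gives
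$$\|\nabla^4(\psi_{\mathcal I}g)\|\le C\sum_{k=0}^4\ell^{k-4}\|\nabla^kg\|_{\mathcal I}.$$
Taking $g=r$ and using Eq. (1) with (a) proves (b). Taking $g=P$ and using Eq. (2) proves (c). ∎

**Proof of Lemma 3.** Put $L=K/s^2$. For large real $s$, Eq. (6) reads $(M_D+L)S_D=M_D$, so $LS_D=M_DT_D$. The same equation for $D'$ gives $S_{D'}M_{D'}^{-1}=(M_{D'}+L)^{-1}$, so $S_{D'}M_{D'}^{-1}L=T_{D'}$. Multiplying by $S_D$ on the right eliminates the controller:
$$S_{D'}M_{D'}^{-1}M_DT_D=T_{D'}S_D. \tag{14}$$
This identity extends analytically to $\Omega$. Substitute
$$M_{D'}^{-1}M_D=I+E+D'^{-1}M^{-1}EMD$$
and apply Eq. (8). ∎

## Appendix B. Proofs of Theorems 1 and 2

Fix a controller that achieves $(\gamma,\lambda)$ at tolerance $\varepsilon$.

### B.1 Active windows

For admissible $D$ and a window $\mathcal I\subset\mathcal I_0$ of length $\ell$, give $\mathcal P$ the norm $\|\cdot\|_{\mathcal I}$ and define
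$$Z_{D,\mathcal I}P=\ell^4D^{-1}M^{-1}\psi_{\mathcal I}P .$$
Lemma 2(c) gives $\|Z_{D,\mathcal I}\|\le C$. For $s\ge0$, call $(D,s,\mathcal I)$ *active* if
$$\sigma_{\min}\big(S_D(s)Z_{D,\mathcal I}\big)\le\eta,$$
where the constant $\eta>0$ is fixed below. The triple $(I,0,\mathcal I_0)$ is active because $S_I(0)=0$.

For an active triple, choose a unit $P$ such that $v=Z_{D,\mathcal I}P$ satisfies $\|S_D(s)v\|\le\eta$. Put $g(\zeta)=MDT_D(\zeta)v$. Then
$$g(s)=\ell^4\psi_{\mathcal I}P-MDS_D(s)v .$$
Equation (3) and Lemma 2(a) give $d_{\mathcal I}(g(s))\ge(c-C\eta)\ell^4$. Fix $\eta$ small enough that
$$\|g(s)\|_{\mathcal I}\ge d_{\mathcal I}(g(s))\ge c\ell^4. \tag{15}$$
Lemma 2(a) also gives $d_{\mathcal I}(g(s))\le C\ell^4\|T_D(s)\|$. By Eq. (8), every active triple therefore satisfies
$$s+\lambda\le C\gamma. \tag{16}$$

### B.2 Passing to a shorter window

Let $(D,s,\mathcal I)$ be active. Let $R\ge C_1\gamma$, where $C_1$ is a sufficiently large constant, and suppose that $\ell'=\lfloor\ell/R\rfloor\ge\ell_*$.

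At most $3R$ subwindows of length $\ell'$ cover $\mathcal I$. By Eq. (15), one of them, $\mathcal I'$, satisfies $\|g(s)\|_{\mathcal I'}\ge cR^{7/2}\ell'^4$. Define the analytic function
$$a(\zeta)=\ell'^{-4}P_{\mathcal I'}g(\zeta)\in\mathcal P .$$
Lemma 2(a) and Eq. (8) give
$$\|g-\ell'^4a\|_{\mathcal I'}\le C\gamma\ell'^4\ \text{ on }\Omega,\qquad \|a(s)\|_{\mathcal I'}\ge cR^{7/2}-C\gamma\ge R. \tag{17}$$

Now fix $\rho>1$ and take
$$R=(C_1\gamma)^{4\rho^2+1}/\varepsilon,\qquad s'+\lambda/2=\rho(s+\lambda/2). \tag{18}$$
Let $\delta$ be either of $\pm\varepsilon/3$, and suppose that $D'=D(I+\delta\psi_{\mathcal I'})^{-1}$ is admissible.

Apply the operator in Eq. (9), with $E=\delta\psi_{\mathcal I'}$, to $v$. This gives
$$\|S_{D'}D'^{-1}M^{-1}\psi_{\mathcal I'}g\|\le C\gamma^2/\varepsilon .$$
By Lemma 2(b), replacing $g$ by $\ell'^4a$ changes the left side by at most $C\gamma^2$. Thus, on $\Omega$,
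$$\|S_{D'}Z_{D',\mathcal I'}\|\le C\gamma,\qquad \|S_{D'}Z_{D',\mathcal I'}a\|\le C\gamma^2/\varepsilon .$$
After normalisation, Lemma 1 and Eq. (17) yield
$$\sigma_{\min}\big(S_{D'}(s')Z_{D',\mathcal I'}\big)\le C\gamma\Big(\frac{C\gamma}{\varepsilon R}\Big)^{1/(4\rho^2)}\le\frac C{C_1}\le\eta .$$
Hence $(D',s',\mathcal I')$ is active. Note that $\mathcal I'$ was chosen before the sign of $\delta$.

### B.3 Proof of Theorem 1

Take $\rho=\sqrt{2\kappa}$ and $R$ as in Eq. (18). Since $\kappa\log\gamma=\log(1/\varepsilon)$, we have $\log(2R)\le C\log(1/\varepsilon)$. Therefore
$$c\alpha\le\frac{\log\rho}{\log(2R)}\le1. \tag{19}$$
Starting from $(I,0,\mathcal I_0)$, apply Section B.2 repeatedly to obtain active triples $(D_k,s_k,\mathcal I_k)$ with window lengths $\ell_k$.

The signs can be chosen so that every $D_k$ is admissible. Step $i$ adds $-\log(1+\delta_i\psi_{\mathcal I_i})$ to the diagonal of $\log D$. This increment has one sign and size at most $2\varepsilon/3$. Its first differences are at most $C\varepsilon/\ell_i$. Hence the oscillation of $\log D_k$ on $\mathcal I_{k+1}$ is at most
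$$C\varepsilon\sum_{i\le k}\ell_{k+1}/\ell_i\le C\varepsilon/R\le\varepsilon/3 .$$
If $\log D_k$ is nonnegative somewhere on $\mathcal I_{k+1}$, it lies in $[-\varepsilon/3,\varepsilon]$ throughout that window. A nonpositive increment then keeps it in $[-\varepsilon,\varepsilon]$. Otherwise, choose a nonnegative increment. Entries outside the window do not change.

The process stops at an index $k$ with $\ell_k<R\ell_*$. Since $\ell_k\ge(n/4)(2R)^{-k}$, this gives $(2R)^{k+1}\ge n/(4\ell_*)$. Equation (19) then gives $\rho^{k+1}\ge cn^{c\alpha}$. Finally, Eq. (16) gives
$$\rho^k\lambda/2=s_k+\lambda/2\le C\gamma .$$
Thus $\lambda\le C\gamma\rho\,n^{-c\alpha}$. ∎

### B.4 Proof of Theorem 2

Start from $(I,0,\mathcal I_0)$. Let $R\ge C_1\gamma$ be a number, depending on $\gamma$ and $\lambda$, that is fixed below. Put $\ell'=\lfloor|\mathcal I_0|/R\rfloor$. If $\ell'<\ell_*$ or $\varepsilon\ell'^4<1$, then $\varepsilon\le CR^4n^{-4}$, as required. Suppose that neither holds, and choose $\mathcal I'$ and $a$ as in Eq. (17).

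Let $\chi(j)=(-1)^j$ on $\mathcal I'$ and $\chi(j)=0$ elsewhere. Put
$$E=\varepsilon\chi/3,\qquad D'=(I+E)^{-1},\qquad ZP=D'^{-1}M^{-1}\chi P .$$
Then $D'$ is admissible and $\|Z\|\le C$. Lemma 2(a) and Eq. (2), with $\ell_*$ large, give
$$\|ZP\|\ge c\|\nabla^4(\chi P)\|_{\mathcal I'}=c\|(2+\nabla)^4P\|_{\mathcal I'}\ge c\|P\|_{\mathcal I'} .$$
Equations (9) and (17) give, on $\Omega$,
$$\|S_{D'}Za\|\le C\gamma^2\big(1+(\varepsilon\ell'^4)^{-1}\big)\le C\gamma^2 .$$
At $s'=2\gamma$, Eq. (8) gives $\|T_{D'}(s')\|\le1/2$. Hence $\sigma_{\min}(S_{D'}(s')Z)\ge c$. Lemma 1, with $s=0$ and $\rho=1+4\gamma/\lambda$, now yields
$$c\le C\gamma\,(C\gamma/R)^{1/(4\rho^2)} .$$
Fixing $R$ large enough in terms of $\gamma$ and $\lambda$ gives a contradiction. ∎

## Appendix C. Proof of Theorem 3

All constants in this appendix are absolute.

### C.1 The scalar filter

Let $\tau=\Lambda_-/\Lambda$ and $B=127^m\le A$, and put
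$$\mathcal Z=\{|\arg z|\le3\pi/4\}\cup\{|z|\le1/(2N^2)\}.$$
We show that, for $0\ne z\in\mathcal Z$,
$$|\tau(z)|\le\min(B,A|z|^{-p}),\qquad |1-\tau(z)|\le\min(B,A|z|^p). \tag{20}$$

On any ray, the factors $1+z/j^2$ of modulus at least one precede those of modulus less than one. Every partial product therefore has modulus at least
$$\min\Big(1,\Big|\frac{\sinh\pi\sqrt z}{\pi\sqrt z}\Big|\Big).$$
In the sector, this is at least $\cos(3\pi/8)>1/3$, because $|\sinh\zeta|\ge\operatorname{Re}\zeta$. In the disc, $|\Pi(z)|\ge\prod_{j\ge1}(1-1/(2j^2))>1/3$. For $|z|\ge2N^2$, every factor has modulus at least one.

Moreover, $|1+z/j^2|\ge|z|/(2N^2)$ for $j\le N$, both in the sector and for $|z|\ge2N^2$. Applying these bounds to $z$ and $1/z$ gives, on $\mathcal Z\setminus\{0\}$,
$$|\Lambda(z)|\ge9^{-m},\qquad |\Lambda(z)|\ge3^{-m}(2N^2)^{-p}\max(|z|,|z|^{-1})^p .$$

The coefficients of $\Lambda$ are positive, and their sum is $\Lambda(1)\le(\sinh\pi/\pi)^{2m}\le14^m$. Hence $|\Lambda_-|\le14^m$ for $|z|\ge1$, and $|\Lambda_+|\le14^m$ for $|z|\le1$. This bounds $\tau$ for $|z|\ge1$ and $1-\tau$ for $|z|\le1$ as in Eq. (20), with $126^m$ in place of $B$. The remaining cases follow from the triangle inequality and $1+126^m\le B\le A$.

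### C.2 Robustness

Assume for now that $24A^2\varepsilon\le1$. Put
$$\lambda=\frac{\omega_{\mu_1}}{16N^2}\ge cN^{-4}(\mu_0/\mu_1)^{1/p},\qquad \mathcal R=\{|\arg s|\le3\pi/4\}\cup\{|s|\le8\lambda\}. \tag{21}$$
Fix $0\ne s\in\mathcal R$. Then $s/\omega_\mu\in\mathcal Z$ for every eigenvalue $\mu$.

Let $T_0$ act as $\tau(s/\omega_\mu)$ on the corresponding eigenspace. Put $S_0=I-T_0$ and $\theta=\mu_0/(2A|s|^p)$. Since $|s/\omega_\mu|^p=\mu/\theta$, Eq. (20) gives
$$\|T_0\|\le B,\qquad \|(M/\theta)^\nu T_0\|\le A,\qquad \|(M/\theta)^{-\nu}S_0\|\le A\qquad(0\le\nu\le1). \tag{22}$$

With $\xi=v-s^2\hat x$ and $f=-\hat f_c$, the closed-loop equations are
$$f=\widetilde M\xi,\qquad S_0f=MT_0(v-\xi). \tag{23}$$
Write $M'=M^{1/2}(I+\Phi)M^{1/2}$ and $U=I-D^{-1}$. Then $\|\Phi\|\le\varepsilon$ and $\|U\|\le2\varepsilon$. Define
$$u=D\xi,\qquad g=M^{1/2}u,\qquad r=M^{1/2}\Phi g+Uf,\qquad v'=v+Uu .$$
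These satisfy $f=Mu+r$ and $v-\xi=v'-u$. Substitution in Eq. (23) gives
$$u=T_0v'-M^{-1}S_0r,\qquad g=M^{1/2}T_0v'-M^{-1/2}S_0r,\qquad f=MT_0v'+T_0r .$$

Let $\mathcal N=\|u\|+\theta^{-1/2}\|g\|+\theta^{-1}\|f\|$. By Eq. (22), each of its three terms is at most $A\|v'\|+2A\varepsilon\mathcal N$. Also $\|v'\|\le\|v\|+2\varepsilon\mathcal N$. Hence
$$\mathcal N\le3A\|v\|+12A\varepsilon\mathcal N,\qquad\text{so}\qquad \mathcal N\le6A\|v\| .$$

Taking $v=0$ shows that the loop has no pole in $\mathcal R\setminus\{0\}$. To treat $s=0$, write Eq. (10) as the polynomial fraction
$$K=\mu\omega_\mu^2\,\frac{z^p\Lambda_-(z)}{z^{p-2}\Lambda_+(z)},\qquad z=s/\omega_\mu .$$
Its numerator is nonzero at $z=0$. At $s=0$, the homogeneous plant equation gives $f_c=0$, and the controller equation then gives $x=0$. The loop is therefore internally stable.

The equation for $u$ now gives $\|u\|\le B\|v\|+4A\varepsilon\mathcal N\le(B+1)\|v\|$. Thus $\|\xi\|\le2B\|v\|$.

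For $|s|\ge1$, Eq. (22) gives $\|T_0\|\le A\theta/\mu_0\le1/2$. Equation (23) then gives $\|f\|\le2A\theta\|v-\xi\|\le3B\mu_0|s|^{-p}\|v\|$. Since $\|\widetilde M^{-1}\|\le2/\mu_0$, it follows that $\|\xi\|\le6B|s|^{-p}\|v\|$.

### C.3 Time response

The transforms of $Vv$ and $\dot Vv$ are $(v-\xi)/s$ and $-\xi$. Both are rational and analytic on $\mathcal R$. By Section C.2 and the maximum principle on $|s|\le8\lambda$, both are bounded on $\mathcal R$ by $CB\|v\|/|s+\lambda|$.

The sector $|\arg(s+\lambda)|\le2\pi/3$ lies in $\mathcal R$, because $\arcsin(1/8)<\pi/12$. Invert the transforms along its two boundary rays, joined by the arc $|s+\lambda|=1/t$. This gives
$$\|V(t)\|,\ \|\dot V(t)\|\le CBe^{-\lambda t}\Big(1+\int_1^\infty e^{-\varrho/2}\,\frac{d\varrho}{\varrho}\Big)\le CBe^{-\lambda t}.$$

### C.4 Choice of parameters

Take $m=\lfloor c_1\log\gamma\rfloor$ and $N=\lceil\kappa/\log(2\kappa)\rceil$. Then $N\le3\kappa$ and $N\log(254N^2)\le C\kappa$. Consequently $\log A\le Cc_1\log(1/\varepsilon)$.

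Choose $c_1$ small enough that $A\le\varepsilon^{-1/4}$ and $B\le\sqrt\gamma$. Then choose $\gamma_0$ large enough that $m\ge2$, $CB\le\gamma$ and $24A^2\varepsilon\le1$. Finally,
$$\frac1p\le\frac{C\log(2\kappa)}{\kappa\log\gamma}=C\alpha ,$$
and Eq. (21) gives the stated rate. ∎

## Appendix D. Proof of Theorem 4

**(a)** Here $K_v=kM$. For $\widetilde M=M$, Eq. (11) splits along an orthonormal eigenbasis of $M$ into the systems
$$\dot x=-\lambda_xx+w,\qquad \dot w=-(k+b/\mu)w-\tilde f/\mu,\qquad \dot{\tilde f}=\beta k_xw-\beta k_f\tilde f .$$
For every $1/\mu\in[0,C]$, the $(w,\tilde f)$ block has negative trace and positive determinant. These systems thus form a compact family of Hurwitz matrices. The nominal transition matrix is therefore bounded by $Ce^{-2\lambda t}$, with $C$ and $\lambda>0$ independent of $n$.

Replacing $M$ by an admissible $\widetilde M$ changes the generator by at most
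$$C\big(\|\widetilde M^{-1}M-I\|+\|\widetilde M^{-1}-M^{-1}\|\big)\le C\|\widetilde M-M\|\le C\varepsilon n^4 .$$
For $\varepsilon\le cn^{-4}$, Gronwall's inequality gives the bound $Ce^{-\lambda t}$. The generator is uniformly bounded and the initial state is $(0,v,0)$, so Eq. (7) follows.

**(b)** Let $\Sigma=\operatorname{diag}((-1)^j)$ and $D=e^{\varepsilon\Sigma}$. Put $y_j=(-1)^j$ and $u=\Delta y$. Then $u^TMu\le Cn$. Every entry of $\Sigma u$ is at least one, so $\|J\Sigma u\|\ge cn^{5/2}$. Since
$$JDu=y\cosh\varepsilon+J\Sigma u\,\sinh\varepsilon,$$
we obtain $u^TM_Du\ge c\varepsilon^2n^5$ for $\varepsilon\ge C/n$.

By Eq. (12), $K_0=K(0)$ is symmetric and $cM\preceq K_0\preceq CM$. Put $G=K_0^{-1/2}M_DK_0^{-1/2}$, with eigenvalues $\nu_1\ge\dots\ge\nu_n>0$. The preceding estimates give $\nu_1\ge c\varepsilon^2n^4$. For $|s|\le c$,
$$K_0^{-1/2}\big(s^2M_D+K(s)\big)K_0^{-1/2}=I+s^2G+\mathcal E(s), \tag{24}$$
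where $\mathcal E$ is analytic and $\|\mathcal E(s)\|\le C|s|$.

There are only $n$ eigenvalues. Hence some $r\in[2\nu_1^{-1/2},3\nu_1^{-1/2}]$ satisfies $|1-r^2\nu_i|\ge c/n$ for all $i$. On $|s|=r$,
$$\|(I+s^2G)^{-1}\mathcal E(s)\|\le Cnr\le\frac C{\varepsilon n}<1,$$
provided that the constant in $\varepsilon\ge C/n$ is large enough. By homotopy and the argument principle, the determinant of Eq. (24) has as many zeros in $|s|<r$ as $\det(I+s^2G)$. The latter vanishes at $\pm\mathrm i\nu_1^{-1/2}$. So the former has a zero $s_0$ in this disc, and $s_0\ne0$.

The matrix $I+s_0^2G$ is normal, so $|1+s_0^2\nu_i|\le C|s_0|$ for some $i$. Thus $|\arg(-s_0^2)|\le C|s_0|$, and
$$|\operatorname{Re}s_0|\le C|s_0|^2\le C\varepsilon^{-2}n^{-4}.$$
If $\operatorname{Re}s_0>-\lambda$, Eq. (6) would hold at $s_0$ by analytic continuation. Its left side would be singular and its right side invertible. Therefore $\lambda\le C\varepsilon^{-2}n^{-4}$. ∎
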